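# KEMA: A Stochastic Method That Stays Efficient at Degenerate Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an $\epsilon$-stationary point from noisy gradients takes between $\epsilon^{-3}$ and $\epsilon^{-4}$ queries in the worst case, while estimating a single gradient takes $\sigma^2\epsilon^{-2}$. Classical stochastic approximation closes this gap, including the constant, but only at nondegenerate minima. We remove that restriction. Our method, KEMA (kernel-extrapolated moving average), uses one stochastic gradient per iteration and no knowledge of the problem. On every coercive real-analytic objective, however nonconvex or degenerate, it converges almost surely, and after $T$ queries its squared gradient norm is asymptotically no larger than the squared error of a mean of $T$ samples. At an isolated critical point the gradient obeys a central limit theorem with the optimal covariance, even if the Hessian vanishes. We also determine how much smoothness this requires. With a Lipschitz $p$-th derivative and Łojasiewicz exponent $\gamma$, the bound $(\sigma^2+o(1))/T$ is attainable uniformly in the dimension exactly when $\gamma>1+1/p$.

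## 1 Introduction

A moving average of stochastic gradients has small variance, but it lags behind the iterate. Adam$^+$ (Liu et al., 2020) corrects the lag by evaluating gradients at extrapolated points. Its authors proposed that such an estimator improves as the algorithm converges, so that on a given problem the method can beat its worst-case rate. Their bound reaches $O(\epsilon^{-2})$ if the sum of the norms of the gradient estimates stays bounded. They observed slow growth of this sum in experiments, but did not derive it from properties of the objective.

We ask how far this effect can go. The problem is
$$\min_{w\in\mathbb R^d}F(w),$$
where $F$ may be nonconvex and each query returns one unbiased gradient with variance at most $\sigma^2$. Spending all $T$ queries at one point estimates the gradient there with mean squared error $\sigma^2/T$. Can *finding* a stationary point be as accurate as *checking* one?

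The answer is known to be yes at a minimum with an invertible Hessian (Ruppert, 1988; Polyak & Juditsky, 1992). It is also yes on a manifold of minima with an invertible normal Hessian (Dereich & Kassing, 2019). Both theories linearize the gradient, which is not possible at singular points such as those of overparameterized models. What remains there, for analytic $F$, is the Łojasiewicz inequality
$$|F(w)-F(w_*)|\le C\|\nabla F(w)\|^{\gamma}\quad\text{near }w_*,\tag{1}$$
with an unknown exponent $\gamma\in(1,2]$. For $\gamma<2$, the known rates of SGD under (1) lose a power of $T$. Recursive variance reduction recovers the right power, but its analyses need smooth sample gradients and the value of $\gamma$, and they do not give the right constant.

We show that the answer is yes for all coercive analytic objectives, with a single algorithm. Table 1 gives a comparison, and Appendix F discusses further related work.

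**Table 1:** Guarantees after $T$ queries under (1). "Individual smooth" means that one sample can be evaluated at two points and is mean-square Lipschitz. The last row assumes that $F$ is analytic; the others need only finitely many derivatives.

| Algorithm | Individual smooth | Allows $\gamma<2$ | Needs $\gamma$ | Objective gap | Optimal constant |
|---|---|---|---|---|---|
| Averaged SGD (Polyak & Juditsky, 1992; Dereich & Kassing, 2019) | No | No | N/A | $T^{-1}$ | Yes |
| ROOT-SGD (Li et al., 2022) | Yes | No | N/A | $T^{-1}$ | Yes |
| SGD (Fatkhullin et al., 2022) | No | Yes | Yes | $T^{-\gamma/(4-\gamma)}$ | No |
| PAGER, SARAH (Fatkhullin et al., 2022; Masiha et al., 2024) | Yes | Yes | Yes | $T^{-\gamma/2}$ | No |
| KEMA (this work) | No | Yes | No | $T^{-\gamma/2}$ | Yes, for the gradient |

We make three contributions.

- We prove that KEMA matches the accuracy of the sample mean on every coercive analytic objective, with no assumption on the Hessian or on the shape of the critical set (Theorem 1 and Corollary 1).
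- At isolated critical points of arbitrary degeneracy, we obtain a central limit theorem and show that its constant is locally minimax (Theorem 2).
- Under finite smoothness, we prove dimension-free upper and lower bounds that place the threshold for efficiency at $\gamma=1+1/p$ (Theorems 3 and 4).

## 2 Algorithm and Theoretical Analysis

Let $P_k$ be the Legendre polynomials, and define
$$K_p(a,s)=\sum_{k=0}^{p-1}(2k+1)P_k(a)P_k(s).$$

> **Algorithm 1: KEMA**
>
> **Require:** $w_1$; sequences $\beta_t,r_t\in(0,1]$ and $\pi_t\in(0,1/2]$; integers $p_t\ge1$.
>
> Set $z_1=0$. For $t=1,2,\dots$:
>
> 1. Set $\eta_t=\pi_tr_t\sqrt{\beta_t}$, $\;v_t=z_t/\max(1,\|z_t\|)$ and $w_{t+1}=w_t-\eta_tv_t$.
> 2. Set $a_t=\eta_t\|v_t\|/r_t$ and $u_t=-v_t/\|v_t\|$, with $u_t=0$ if $v_t=0$.
> 3. With probability $1-\pi_t$, set $\widehat w_t=w_t$ and $W_t=1/(1-\pi_t)$. Otherwise draw $s$ uniformly from $[-1,1]$ and set
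> $$\widehat w_t=w_t+r_tsu_t,\qquad W_t=\frac{K_{p_t}(a_t,s)-K_{p_t}(0,s)}{\beta_t\pi_t}.$$
> 4. Set $z_{t+1}=(1-\beta_t)z_t+\beta_tW_t\,g_t(\widehat w_t)$.

Like Adam$^+$, the method keeps one moving average and queries one point on the line through $w_t$ and $w_{t+1}$. There are two main differences. First, the correction is exact for polynomial gradients of degree below $p_t$, while that of Adam$^+$ is exact for degree one. Higher-order extrapolated momentum is due to He (2024), and random Legendre weights come from derivative-free optimization (Polyak & Tsybakov, 1990). Second, only a fraction $\pi_t$ of the queries is spent on the correction. Letting this fraction vanish is what preserves the constant.

### 2.1 Adaptive Variance Reduction and Asymptotic Efficiency

**Assumption 1.** A query at $w$ returns $g_t(w)=\nabla F(w)+\xi_t$. Given the past and the query point, $\xi_t$ has mean zero and second moment at most $\sigma^2(w)$, where $\sigma(\cdot)$ is bounded on bounded sets.

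**Remark:** Sample gradients may be discontinuous, and no sample is used twice.

Write $e_t=z_t-\nabla F(w_t)$, and let $\mathbb E_t$ denote expectation given everything before iteration $t$. Derivatives are measured in operator norm.

**Lemma 1.** *Let $p=p_t$. Suppose that, within distance $r_t$ of $w_t$, we have $\|\nabla F\|\le G$ and $\sigma(\cdot)\le\sigma$, and that $\nabla^pF$ is $L_p$-Lipschitz there. Then*
$$e_{t+1}=(1-\beta_t)e_t+\beta_t(\xi_t+\zeta_t)+b_t,\tag{2}$$
*where $\mathbb E_t\zeta_t=0$, the vector $b_t$ is determined before iteration $t$, and*
$$\mathbb E_t\|\zeta_t\|^2\le3(\sigma^2+G^2)\,\pi_t\Big(1+\frac{p^8\|v_t\|^2}{\beta_t}\Big),\qquad
\|b_t\|\le\frac{p^4L_p}{p!}\,r_t^p\,\pi_t\sqrt{\beta_t}\,\|v_t\|.$$

**Remark:** If $\beta_t=1/t$ and $\zeta_t=b_t=0$, then (2) is the error recursion of a sample mean. The extra variance shrinks with $\|v_t\|$, which is the adaptive variance reduction effect. It becomes negligible once $\|v_t\|^2$ is of order $1/t$ and $p_t^8\pi_t\to0$. The main task is to show that the algorithm reaches this regime by itself.

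**Assumption 2.** $F$ is real analytic on $\mathbb R^d$.

**Remark:** We use three classical consequences. The last two are due to Łojasiewicz (1965).

- **(A1)** On each ball there is a $B$ such that $\|\nabla^kF\|\le B^kk!$ for all $k\ge1$.
- **(A2)** Inequality (1) holds near every point $w_*$, for some $C$ and some $\gamma\in(1,2)$.
- **(A3)** Near an isolated critical point $w_*$, we have $\|w-w_*\|\le C\|\nabla F(w)\|^c$ for some $C,c>0$.

For any $\kappa\in(0,1/2]$, consider the schedule
$$\beta_t=\frac1t,\qquad r_t=e^{-\sqrt{\log t}},\qquad \pi_t=\kappa r_t,\qquad p_t=1+\lfloor2\sqrt{\log t}\rfloor.\tag{3}$$
The output is $w_\tau$, with $\tau$ uniform on the last $m$ iterations. Unless stated otherwise, $m=\lceil T/\log T\rceil$. Put
$$\operatorname{Av}_T[x_t]=\frac1m\sum_{t=T-m+1}^Tx_t,\qquad \bar\xi_T=\frac1T\sum_{t=1}^T\xi_t .$$
A remainder is $o_P(a_T)$ on an event if, multiplied by the indicator of that event and divided by $a_T$, it tends to zero in probability.

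**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and use schedule (3). The following statements hold on the event that the iterates are bounded.*

*(i) Almost surely, the trajectory has finite length and converges to a critical point $w_\infty$, and*
$$\sum_{t=1}^T\big(\|\nabla F(w_t)\|^2+\|z_t\|^2\big)=O(\log^3T).$$
*If (1) holds at $w_\infty$ with exponent $\gamma\in(1,2]$, then $|F(w_T)-F(w_\infty)|=O\big((\log^3T/T)^{\gamma/2}\big)$.*

*(ii) The gradient is asymptotically no larger than the mean of the noise:*
$$\operatorname{Av}_T\|\nabla F(w_t)\|^2\le\|\bar\xi_T\|^2+o_P(1/T).$$

*(iii) On the further event that $w_\infty$ is an isolated critical point,*
$$\operatorname{Av}_T\|\nabla F(w_t)+\bar\xi_T\|^2=o_P(1/T).$$

Boundedness can be enforced when $F$ is coercive, that is, when $F(w)\to\infty$ as $\|w\|\to\infty$. *Restarted KEMA* performs runs $j=1,2,\dots$ from $w_1$. Run $j$ uses (3) with $\kappa=2^{-j}$, and is abandoned if $\|w_t-w_1\|>j$. The counter $T$ includes the queries of all runs.

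**Corollary 1.** *Suppose in addition that $F$ is coercive. Then restarted KEMA restarts finitely often almost surely, and (i)–(iii) hold without the boundedness condition.*

*Suppose further that the noise law depends only on the query point, has continuous covariance $\Sigma(w)$, and has locally uniformly integrable squared norm. Then, on the event that $w_\infty$ is isolated,*
$$\sqrt T\,\nabla F(w_\tau)\Longrightarrow\mathcal N\big(0,\Sigma(w_\infty)\big)\quad\text{stably}.$$

The constant cannot be improved, even by an algorithm that knows the objective up to a small linear term.

**Theorem 2.** *Let $F$ be any $C^1$ function, let the noise be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and put $F_h(w)=F(w)-\langle h,w\rangle/\sqrt T$. For any algorithm that returns $\widetilde w_T$ after $T$ queries to $F_h$,*
$$\lim_{A\to\infty}\lim_{c\to\infty}\liminf_{T\to\infty}\ \sup_{\|h\|\le c}\mathbb E\min\big(T\|\nabla F_h(\widetilde w_T)\|^2,A\big)\ge\operatorname{tr}\Sigma .$$
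*Restarted KEMA attains equality for every coercive analytic $F$ whose critical points are isolated.*

**Remarks:**

- If the variance is at most $\sigma^2$, then $\mathbb E\|\bar\xi_T\|^2\le\sigma^2/T$. The leading term in (ii) therefore involves no smoothness constant, initial gap, curvature or dimension. By (1), the objective gap at $w_\tau$ is $O_P(T^{-\gamma/2})$.
- One step size, $\eta_t=t^{-1/2-o(1)}$, serves all exponents. Under (1), gradient flow needs time $O(\epsilon^{\gamma-2})$ to reach gradient norm $\epsilon$ when $\gamma<2$. For $\epsilon=T^{-1/2}$ this is polynomially less than $\sum_{t\le T}\eta_t$, precisely because $\gamma>1$.
- The proofs of (i) and (ii) use only local smoothness, (A2) and the bounds in Lemma 1. Under individual smoothness, the STORM update $z_{t+1}=g_t(w_{t+1})+(1-\beta_t)(z_t-g_t(w_t))$ satisfies (2) with $b_t=0$ and $\mathbb E_t\|\zeta_t\|^2=O(\pi_t\|v_t\|^2/\beta_t)$. With that update, (i) and (ii) hold for every $F$ with a locally Lipschitz gradient that satisfies (A2). This answers, in asymptotic form, the request of Masiha et al. (2024, Remark 4) for a single-sample method, and it does not need $\gamma$.

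### 2.2 A General Variant of KEMA: The Smoothness Threshold

Theorem 1 concerns a fixed objective. We now give bounds that are uniform over a class. For an integer $p\ge1$ and $\gamma\in[1,2)$, let $\mathcal C(p,\gamma,M)$ contain the functions, in any dimension, such that:

- $\nabla F$ and $\nabla^pF$ are $M$-Lipschitz;
- $F(w_1)-F_*\le1$, where $F_*=\inf F$;
- $F(w)-F_*\le M\|\nabla F(w)\|^\gamma$ whenever $F(w)\le F_*+2$.

In this subsection the variance is at most $\sigma^2>0$ everywhere. Define
$$\mu=\min\Big(1,\frac2{3+1/p-\gamma}\Big),\qquad\delta=\frac14\max\Big(0,\gamma-1-\frac1p\Big),$$
and use the schedule
$$\beta_t=t^{-\mu},\qquad r_t=\beta_t^{1/(2p)},\qquad\pi_t=\kappa t^{-\delta},\qquad p_t=p.\tag{4}$$

**Theorem 3.** *There are $\kappa_0,C>0$, depending only on $(p,\gamma,M,\sigma)$, such that the following holds for $\kappa\le\kappa_0$ and $F\in\mathcal C(p,\gamma,M)$. The event $\mathcal E=\{F(w_t)\le F(w_1)+1\text{ for all }t\}$ has probability at least $1-C\kappa$. Let $\ell_t=\min(\|\nabla F(w_t)\|^2,1)\mathbf 1_{\mathcal E}$.*

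*(i) With $m=\lfloor T/2\rfloor$, we have $\mathbb E\operatorname{Av}_T[\ell_t]=O(T^{-\mu})$.*

*(ii) If $\gamma>1+1/p$ and $m=\lceil T/\log T\rceil$, then $\mathbb E\operatorname{Av}_T[\ell_t]\le(\sigma^2+o(1))/T$.*

*For fixed $\kappa$, both bounds are uniform over the objective, the oracle and the dimension.*

**Theorem 4.** *Let $\gamma\le1+1/p$. There are $M_0,c>0$, depending only on $p$, with the following property. For $M\ge M_0$, all sufficiently large $T$, and every randomized algorithm making $T$ queries, some $F\in\mathcal C(p,\gamma,M)$ and some oracle with variance at most $\sigma^2$ give*
$$\mathbb P\Big(\|\nabla F(\widetilde w_T)\|^2\ge c\,(M\sigma^2/T)^{\mu}\Big)\ge\frac12 .$$

**Remark:** For large $M$ there are thus three regimes.

- If $\gamma>1+1/p$, the minimax constant for the truncated loss of Theorem 2 is exactly $\sigma^2$. The upper bound follows by taking $\kappa$ small. The lower bound is Theorem 2 for $F(w)=w^2/2$.
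- If $\gamma=1+1/p$, the rate is still $1/T$, but the constant grows at least linearly in $M$.
- If $\gamma<1+1/p$, every method loses a power of $T$.

Under the Lipschitz Hessian assumption of Liu et al. (2020), the threshold is $\gamma=3/2$. No finite order of smoothness covers every $\gamma>1$.

## 3 Examples

**A curved, flat valley.** The function $F(x,y)=x^4+(y-x^2)^2$ is nonconvex. Its only critical point is the origin, where the Hessian is singular. Let $(Z_1,Z_2)\sim\mathcal N(0,\Sigma(0))$. Since $\partial_yF=2(y-x^2)$ and $4x^3=\partial_xF+2x\,\partial_yF$, Corollary 1 gives
$$\big(T^{1/6}x_\tau,\ T^{1/2}(y_\tau-x_\tau^2)\big)\Longrightarrow\big((Z_1/4)^{1/3},\ Z_2/2\big).$$
At a critical point with invertible Hessian $H$, the same corollary gives the classical covariance $H^{-1}\Sigma H^{-1}$ for the iterate.

**Neural networks.** Take a finite data set, a network with tanh, softplus or GELU activations, the square or cross-entropy loss, and positive weight decay on all parameters. The objective is analytic and coercive. Statements (i) and (ii) therefore hold for restarted KEMA at every width and depth.

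**Discontinuous sample gradients.** Replace the loss above by the absolute error against labels with fresh Gaussian noise. The sample gradients are now discontinuous. The objective is still analytic, because $u\mapsto\mathbb E|u-Z|$ is analytic for Gaussian $Z$, so the same conclusions hold.

## 4 Conclusion

An extrapolated moving average can be as accurate as if all its samples had been drawn at the current iterate. On analytic objectives this extends the efficiency of stochastic approximation to degenerate critical points. Under finite smoothness it does so exactly above the threshold $\gamma=1+1/p$.

The sharp constants are asymptotic and concern a randomly chosen recent iterate. We do not exclude convergence to a saddle point. At non-isolated critical points we prove the upper bound of Theorem 1(ii), but no limit law. The method has not been tested numerically.

## A Proof of Lemma 1

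We drop the index $t$ where possible. For $s$ uniform on $[-1,1]$, orthogonality gives $\mathbb E_s[K_p(a,s)q(s)]=q(a)$ for every polynomial $q$ of degree below $p$. On $[-1,1]$ we have $|P_k|\le1$ and $|P_k'|\le k(k+1)/2$. Since $a=\pi\sqrt\beta\|v\|\le1$,
$$|K_p(a,s)-K_p(0,s)|\le a\,\frac{p^2(p^2-1)}4\le a(p^4-1).\tag{5}$$

Let $y(s)=\nabla F(w_t+rsu)$, so that $y(0)=\nabla F(w_t)$ and $y(a)=\nabla F(w_{t+1})$. Let $\rho$ be the remainder of its Taylor polynomial of degree $p-1$ at zero. Then $\|\rho(s)\|\le L_p(r|s|)^p/p!$, and
$$\beta\,\mathbb E_t[Wg]=\beta y(0)+y(a)-y(0)+b,\qquad b=\mathbb E_s\big[(K_p(a,s)-K_p(0,s))\rho(s)\big]-\rho(a).$$
By (5), $\|b\|\le p^4aL_pr^p/p!$, as claimed. Setting $\zeta=Wg-\mathbb E_t[Wg]-\xi$ gives (2).

The vector $\zeta$ is the centered version of $Y=Wg-\xi-\nabla F(w_t)$, so $\mathbb E_t\|\zeta\|^2\le\mathbb E_t\|Y\|^2$. In the first branch of the algorithm, $Y=\frac\pi{1-\pi}g$. This branch contributes at most $\pi(\sigma^2+G^2)$. In the second branch, (5) gives $|W|\le p^4\|v\|/\sqrt\beta$. This branch contributes at most $2\pi(\sigma^2+G^2)(1+p^8\|v\|^2/\beta)$. ∎

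## B Proof of Theorem 1

We begin with a descent inequality in which $\|e_t\|^2$ has coefficient one. Let $\varphi(x)=\|x\|^2$ for $\|x\|\le1$, and $\varphi(x)=2\|x\|-1$ otherwise. Write $\varphi_t=\varphi(\nabla F(w_t))$.

**Lemma 2.** *If $\nabla F$ is $L$-Lipschitz on the segment $[w_t,w_{t+1}]$ and $L\eta_t\le1/2$, then*
$$\varphi_t+\frac12\|v_t\|^2\le\frac{2(F(w_t)-F(w_{t+1}))}{\eta_t}+\|e_t\|^2.\tag{6}$$

*Proof.* The gradient of $\varphi$ is twice the projection onto the unit ball, so it is $2$-Lipschitz. Also $\varphi(z_t)=2\langle z_t,v_t\rangle-\|v_t\|^2$. Hence
$$\varphi_t=\varphi(z_t-e_t)\le\varphi(z_t)-2\langle v_t,e_t\rangle+\|e_t\|^2=2\langle\nabla F(w_t),v_t\rangle-\|v_t\|^2+\|e_t\|^2.$$
Smoothness gives
$$\langle\nabla F(w_t),v_t\rangle\le\frac{F(w_t)-F(w_{t+1})}{\eta_t}+\frac{L\eta_t}2\|v_t\|^2.\tag{7}$$
Combining the two inequalities proves (6). ∎

*Proof of Theorem 1.* Fix an integer $n$, and let $\nu$ be the first time that $\|w_t\|>n$. It suffices to work on $\{\nu=\infty\}$, since the union of these events over $n$ is the event of boundedness. In all martingale arguments, we multiply the increment at time $t$ by $\mathbf 1_{\{t<\nu\}}$.

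All relevant queries lie in the ball of radius $n+1$. Thus Lemma 1 applies with fixed $G$ and $\sigma$, and (6) holds for all large $t$. Constants in pathwise statements may depend on the sample path.

**Step 1: A pathwise bound on the error.** By (A1), $L_p\le B^{p+1}(p+1)!$. Schedule (3) has $r_t^{p_t}\le t^{-2}$ and $p_t^5B^{p_t}=t^{o(1)}$. Therefore
$$\|b_t\|\le C\pi_tt^{-9/4}\|v_t\|.\tag{8}$$
In particular $\sum_tt\|b_t\|<\infty$, and (2) unrolls to
$$te_{t+1}=\sum_{s\le t}(\xi_s+\zeta_s)+O(1).\tag{9}$$

Put $\theta_t=p_t^8r_t$. Then $\theta_t\log^kt\to0$ for every $k$. Let
$$A_t=2+\sum_{s\le t}(1+\theta_ss\|v_s\|^2).$$
This sequence is predictable and satisfies $t\le A_t\le Ct^2$. By Lemma 1, $\mathbb E_t\|\xi_t+\zeta_t\|^2\le C(A_t-A_{t-1})$ with a deterministic $C$.

Since $\int_2^\infty dx/(x\log^2x)<\infty$, the martingale $\sum_t(\xi_t+\zeta_t)/(\sqrt{A_t}\log A_t)$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma and (9) give
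$$\|e_t\|^2\le\frac{C\log^2t}{t^2}\Big(t+\sum_{s<t}\theta_ss\|v_s\|^2\Big),\qquad t\ge2.\tag{10}$$

Let $\omega_t\in(0,1]$ be nonincreasing. Multiply (10) by $\omega_t$, sum, and exchange the order of summation. The coefficient of $\omega_s\|v_s\|^2$ is then at most $C\theta_s\log^2(s+1)$, which tends to zero. Hence
$$\sum_{t\le T}\omega_t\|e_t\|^2\le C+C\sum_{t\le T}\omega_t\frac{\log^2t}t+\frac14\sum_{t\le T}\omega_t\|v_t\|^2.\tag{11}$$

**Step 2: The objective values converge.** Multiply (6) by $\eta_t$, sum, and apply (11) with $\omega_t=\eta_t$. Since $F$ is bounded on the ball, we get $\sum_t\eta_t\|v_t\|^2<\infty$, and then $\sum_t\eta_t\|e_t\|^2<\infty$. By (6), the sequence $F(w_t)+\frac12\sum_{s\ge t}\eta_s\|e_s\|^2$ is eventually nonincreasing. So $F(w_t)$ has a limit $F_\infty$. Write $f_t=F(w_t)-F_\infty$.

Cover the compact set $\{\|w\|\le n,\ F(w)=F_\infty\}$ by finitely many neighborhoods from (A2). The iterates eventually lie in their union. The gradient is bounded, so taking the smallest exponent gives a $\gamma\in(1,2)$ with
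$$|f_t|\le C\varphi_t^{\gamma/2}\quad\text{for all large }t.\tag{12}$$

**Step 3: The squared gradients have a polylogarithmic sum.** Let $S_T=\sum_{t\le T}(\varphi_t+\|v_t\|^2)$ and $\lambda_t=1/\eta_t$. Then $\lambda_t=t^{1/2+o(1)}$ and $0\le\lambda_t-\lambda_{t-1}\le C\lambda_t/t$. For any $\varepsilon>0$, (12) and Young's inequality give
$$\frac{\lambda_t}t|f_t|\le\varepsilon\varphi_t+C_\varepsilon\Big(\frac{\lambda_t}t\Big)^{2/(2-\gamma)}\le\varepsilon\varphi_t+\frac{C'_\varepsilon}t.\tag{13}$$
The second inequality uses $\gamma>1$.

Sum (6), apply (11) with $\omega_t=1$, and sum by parts:
$$\frac14S_T\le C\log^3T+C\sum_{t\le T}\frac{\lambda_t}t|f_t|+2\lambda_{T+1}|f_{T+1}|.$$
The last term cannot be dropped, because $f_{T+1}$ may be negative near a saddle point. Apply (13) to both terms that contain $f$, and choose $\varepsilon$ small. For some $C_1$ and all large $T$, this gives
$$S_T\le C_1\log^3T+\frac T4(S_{T+1}-S_T).$$

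Suppose that $S_T>2C_1\log^3T$ for some large $T$. Then $S_{T+1}\ge(1+2/T)S_T>2C_1\log^3(T+1)$. By induction, $S_T$ grows at least quadratically. This contradicts $S_T=O(T)$, so
$$S_T=O(\log^3T).\tag{14}$$

**Step 4: Proof of (i).** By Cauchy–Schwarz and (14),
$$\sum_{2^k\le t<2^{k+1}}\eta_t\|v_t\|\le\eta_{2^k}\sqrt{2^kS_{2^{k+1}}}\le Ck^{3/2}e^{-2\sqrt{k\log2}},\qquad k\ge1.$$
This is summable. Hence the trajectory has finite length and a limit $w_\infty$, which is critical by (14).

Splitting the next sum at $s=\sqrt t$ and using (14) gives
$$\sum_{s\le t}\theta_ss\|v_s\|^2=o(t),\qquad\text{and so, by (10),}\qquad\|e_t\|^2\le\frac{C\log^2t}t.\tag{15}$$
Thus $z_t\to0$. For large $t$ we have $v_t=z_t$ and $\varphi_t=\|\nabla F(w_t)\|^2$, so (14) is the first bound in (i).

Now let $\gamma\in(1,2]$ be any exponent valid at $w_\infty$, and put $\rho_t=C_2(\log^3t/t)^{\gamma/2}$. For large $C_2$ and $t$, three facts hold.

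- By (14) and (1), some $s\in[t/2,t]$ has $|f_s|\le\rho_t$.
- If $s\ge t/2$ and $|f_s|\ge\rho_t$, then $\varphi_s\ge\|e_s\|^2$ by (1) and (15). In that case $f_{s+1}\le f_s$ by (6).
- For every $s\ge t/2$, we have $f_{s+1}-f_s\le\eta_s\|e_s\|^2/2\le\rho_t$.

Together they imply $f_t\le2\rho_t$. If $f_t\le-\rho_t$, the second fact would keep $f_s\le-\rho_t$ for all $s\ge t$, contradicting $f_s\to0$. So $|f_t|\le2\rho_t$, which completes (i).

**Step 5: Proof of (ii).** Let $J=\{T-m+1,\dots,T\}$. We use only that $m=o(T)$ and $T/m=O(\log T)$. For any scalar or vector sequence $x_t$, summation by parts gives
$$\Big\|\sum_{t\in J}\lambda_t(x_t-x_{t+1})\Big\|\le2\lambda_T\max_{T-m<t\le T+1}\|x_t\|.\tag{16}$$
Apply this to $f_t$ in (7), and use (i) and $\gamma>1$. For some $c>0$,
$$\sum_{t\in J}\langle\nabla F(w_t),z_t\rangle\le CT^{-c}.\tag{17}$$
The identity $\|\nabla F(w_t)\|^2+\|z_t\|^2=\|e_t\|^2+2\langle\nabla F(w_t),z_t\rangle$ now gives
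$$\operatorname{Av}_T\|\nabla F(w_t)\|^2\le\operatorname{Av}_T\|e_t\|^2+o(1/T).$$
Since $\bar\xi_T=O_P(T^{-1/2})$, it remains to show that
$$\max_{t\in J}\|e_t-\bar\xi_T\|=o_P(T^{-1/2}).\tag{18}$$

By Lemma 1 and (15), $\sum_{s\le T}\mathbb E_s\|\zeta_s\|^2=o(T)$ almost surely. Stop the martingale $\sum_s\zeta_s$ just before this predictable sum exceeds $\varepsilon T$, apply Doob's inequality, and let $\varepsilon\to0$. This shows that $\max_{t\le T}\|\sum_{s\le t}\zeta_s\|=o_P(\sqrt T)$.

Doob's inequality also gives $\max_{t\in J}\|\sum_{s=t}^T\xi_s\|=O_P(\sqrt m)=o_P(\sqrt T)$. Finally, $T/(t-1)\to1$ uniformly on $J$. Substituting these three facts into (9) proves (18).

**Step 6: Proof of (iii).** By (14), some $s\in[t-t^{1/4},t]$ has $\|\nabla F(w_s)\|^2=O(t^{-1/4}\log^3t)$. Between times $s$ and $t$, the iterate moves a distance $O(t^{-1/4})$. By (A3), $\|w_t-w_\infty\|=O(t^{-c})$ for some $c>0$.

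For large $t$ we have $z_t=\lambda_t(w_t-w_{t+1})$. Apply (16) to $x_t=w_t-w_\infty$ and use (15):
$$\Big|\Big\langle e_T,\sum_{t\in J}z_t\Big\rangle\Big|\le T^{-c+o(1)}.$$
Next, write
$$\|z_t\|^2=\langle\nabla F(w_t),z_t\rangle+\langle e_T,z_t\rangle+\langle e_t-e_T,z_t\rangle.$$
Bound the last term by $\frac12\|e_t-e_T\|^2+\frac12\|z_t\|^2$ and average over $J$. By (17) and (18),
$$\operatorname{Av}_T\|z_t\|^2\le\operatorname{Av}_T\|e_t-e_T\|^2+o(1/T)=o_P(1/T).$$
Since $\nabla F(w_t)+\bar\xi_T=z_t-(e_t-\bar\xi_T)$, this proves (iii). ∎

## C Proofs of Corollary 1 and Theorem 2

We first prove a stability lemma that covers both schedules. Let $\nu$ now be the first time that $F(w_t)>F(w_1)+1$. Define
$$(E_t,\ V_t,\ H_t,\ D_t)=\mathbb E\Big[\big(\|e_t\|^2,\ \|v_t\|^2,\ \varphi_t,\ F(w_t)-F_*\big)\mathbf 1_{\{t<\nu\}}\Big].$$

**Lemma 3.** *Use either (3) with a coercive analytic $F$, or (4) with $F\in\mathcal C(p,\gamma,M)$. For all sufficiently small $\kappa$, we have $\mathbb P(\nu<\infty)\le C\kappa$ and*
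$$H_t+\tfrac12V_t\le2(D_t-D_{t+1})/\eta_t+E_t.\tag{19}$$
*Moreover, if $\omega_t>0$ and $\omega_t/(\beta_tt^{3/2})$ is nonincreasing, then*
$$\sum_{t\le T}\omega_tE_t\le C\sum_{t\le T}\omega_t(\beta_t+\kappa V_t).\tag{20}$$
*The constant $C$ does not depend on $\kappa$. In the second case, $C$ and the bound on $\kappa$ depend only on $(p,\gamma,M,\sigma)$.*

*Proof.* Before time $\nu$, the constants in Lemmas 1 and 2 are controlled. In the first case the sublevel set is compact. In the second case $\|\nabla F\|^2\le2M(F-F_*)$, so we may take $G=2\sqrt M+M$. Inequality (19) follows from (6), because $F\ge F_*$.

Both schedules give $\|b_t\|\le C\pi_t\beta_t\|v_t\|$, by (8) or by $r_t^p=\sqrt{\beta_t}$. Both also give $p_t^8\pi_t\le C\kappa$. Convexity of the squared norm, with weights $(1-\beta)^{1/4}$ and $1-(1-\beta)^{1/4}\ge\beta/4$, shows that
$$\|(1-\beta)e+b\|^2\le(1-\beta)^{7/4}\|e\|^2+4\|b\|^2/\beta.$$
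Lemma 1 therefore implies
$$E_{t+1}\le(1-\beta_t)^{7/4}E_t+C\beta_t(\beta_t+\kappa V_t).$$

Let $A_t=\omega_t/\beta_t$. For $t\ge2$ we have $A_{t-1}\ge A_t(1-1/t)^{3/2}$, which is at least both $A_t(1-\beta_t)^{3/2}$ and $A_t/3$. Hence
$$A_tE_{t+1}\le A_{t-1}E_t-\frac{\omega_t}{12}E_t+C\omega_t(\beta_t+\kappa V_t).$$
Since $\beta_1=1$ and $E_1,E_2\le C$, summation proves (20).

Take $\omega_t=\eta_t$. Both schedules have $\sum_t\eta_t\beta_t\le C\kappa$, and (19) gives $\sum_{t\le T}\eta_tV_t\le4D_1+2\sum_{t\le T}\eta_tE_t$. For small $\kappa$, (20) then gives $\sum_t\eta_tE_t\le C\kappa$. On $\{\nu<\infty\}$, inequality (6) forces $\sum_{t<\nu}\eta_t\|e_t\|^2>2$. Markov's inequality finishes the proof. ∎

*Proof of Corollary 1.* For large $j$, the ball of radius $j$ around $w_1$ contains $\{F\le F(w_1)+1\}$. By Lemma 3, run $j$ is abandoned with probability at most $C2^{-j}$. So almost surely some run continues forever, and that run is bounded. Apply Theorem 1 to each possible run and starting time. The finitely many earlier queries change $\bar\xi_T$ by $O_P(1/T)$ and do not affect the conclusions.

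For the limit law we use the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1). It states that $T^{-1/2}\sum_{t\le T}\xi_t$ converges stably to a mixed normal law if the averaged conditional covariances converge in probability and the conditional Lindeberg condition holds. Here $\widehat w_t\to w_\infty$, so the covariances converge to $\Sigma(w_\infty)$. Local uniform integrability gives the Lindeberg condition. Statement (iii) transfers the limit to $\sqrt T\,\nabla F(w_\tau)$. ∎

*Proof of Theorem 2.* Subtract the known vector $\nabla F$ from each oracle answer. The residuals $R_t=\xi_t-h/\sqrt T$ are i.i.d., whatever the query points are. The quantity $\sqrt T\,\nabla F(\widetilde w_T)$ is thus an estimator of $h$ in a Gaussian location model, and its error is $\sqrt T\,\nabla F_h(\widetilde w_T)$.

Under the prior $h\sim\mathcal N(0,k\Sigma)$, the posterior is Gaussian with covariance $\frac k{k+1}\Sigma$. By Anderson's inequality, among balls of a given radius, the one centered at the mean has the largest Gaussian measure. With $Z\sim\mathcal N(0,\Sigma)$, the supremum in the theorem is therefore at least
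$$\mathbb E\min\Big(\frac k{k+1}\|Z\|^2,A\Big)-A\,\mathbb P\big(\sqrt k\|Z\|>c\big).$$
Let $c$, $k$ and $A$ tend to infinity in that order.

For equality, let $\bar R_T$ be the mean residual. The statistic $\sqrt T(\nabla F(w_\tau)+\bar R_T)$ is a function of the residuals and the internal randomness. By Corollary 1, it tends to zero in probability when $h=0$. The likelihood ratio of $h$ against $0$ has second moment $\exp(h^\top\Sigma^{-1}h)$. By Cauchy–Schwarz, the statistic tends to zero in probability uniformly over $\|h\|\le c$.

This statistic equals $\sqrt T(\nabla F_h(w_\tau)+\bar\xi_T)$, and $\sqrt T\bar\xi_T\sim\mathcal N(0,\Sigma)$. The risk therefore converges to $\mathbb E\min(\|Z\|^2,A)$, uniformly over $\|h\|\le c$. ∎

## D Proof of Theorem 3

We have $\mathcal E=\{\nu=\infty\}$, so Lemma 3 bounds its probability, and $\mathbb E\ell_t\le H_t$. Choose $\kappa_0$ so that also $C\kappa_0\le1/4$ in (20). From here on, constants may depend on $\kappa$.

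The gradient is bounded before time $\nu$, so Jensen's inequality gives $D_t\le CH_t^{\gamma/2}$. Schedule (4) satisfies
$$t\eta_t=\kappa\,t^{\mu(1-\gamma/2)+\delta}.$$
By Young's inequality, $D_t/(t\eta_t)\le\varepsilon H_t+C_\varepsilon t^{-\mu}$ for any $\varepsilon>0$.

Multiply (19) by $\sqrt t$ and sum by parts. The boundary term can be dropped, because $D_{T+1}\ge0$. Applying (20) with $\omega_t=\sqrt t$ gives
$$\sum_{t\le T}\sqrt t\Big(H_t+\frac14V_t\Big)\le C\sum_{t\le T}\sqrt t\Big(\frac{D_t}{t\eta_t}+t^{-\mu}\Big).$$
Choosing $\varepsilon$ small yields
$$\sum_{t\le T}\sqrt t\,(H_t+V_t)\le CT^{3/2-\mu},\tag{21}$$
which proves (i).

For (ii), we have $\mu=1$ and $0<\delta<1/4$. On $\{t+1<\nu\}$,
$$te_{t+1}=\sum_{s\le t}\mathbf 1_{\{s<\nu\}}(\xi_s+\zeta_s+sb_s).$$
The sum of the $\xi_s$ has $L^2$ norm at most $\sigma\sqrt t$. By Lemma 1, (21) and Cauchy–Schwarz, the other two sums have $L^2$ norms at most
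$$C\Big(\sum_{s\le t}s^{-\delta}(1+sV_s)\Big)^{1/2}\le Ct^{(1-\delta)/2}\qquad\text{and}\qquad C\sum_{s\le t}s^{-\delta}\sqrt{V_s}\le Ct^{1/2-\delta}.$$
Hence $E_t\le(\sigma^2+o(1))/t$.

Let $m'=\lceil T/\log^2T\rceil$. By (21), some $s\in(T-m-m',T-m]$ has $H_s\le C/m'$. For this $s$ we have $D_s\le CT^{-\gamma/2}\log^2T$. Multiply (19) by $\eta_t$ and sum from $s$ to $T$:
$$\frac Tm\sum_{t=T-m+1}^TH_t\le\frac{2TD_s}{m\eta_T}+\frac{\eta_s}{\eta_T}\cdot\frac Tm\sum_{t=s}^TE_t.$$
Since $\eta_T=\kappa T^{-\gamma/2+\delta}$, the first term is $O(T^{-\delta}\log^3T)$. Since $m'=o(m)$ and $m=o(T)$, the second is at most $\sigma^2+o(1)$. ∎

## E Proof of Theorem 4

We adapt the randomly rotated chains of Carmon et al. (2020) and Arjevani et al. (2019), so that the Łojasiewicz inequality holds on the whole sublevel set. Take $w_1=0$. All constants depend only on $p$.

**The chain.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix a smooth $\phi:\mathbb R\to[0,5]$ with $0\le\phi'\le1$, where $\phi'=1$ on $[-1,2]$ and $\phi'=0$ outside $[-2,3]$. For $y\in\mathbb R^N$, with $y_0=1$, let
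$$Q(y)=\sum_{i=1}^N\psi(y_{i-1})\phi(y_i),\qquad f(y)=\tfrac12\|y\|^2-Q(y).$$
Each coordinate occurs in at most two terms. Hence $0\le Q\le5N$, $\|\nabla Q\|\le C\sqrt N$, and $\|\nabla^kQ\|\le C$ for $2\le k\le p+1$.

If $j$ is the first index with $y_j<3/4$, then $\partial_jf\le y_j-\phi'(y_j)\le-1/4$. If there is no such index and some $y_i>2$, then $\partial_if\ge1$. So $\|\nabla f\|\ge1/4$ outside $[3/4,2]^N$. Inside that box, $f(y)=f(\mathbf 1)+\frac12\|y-\mathbf 1\|^2$.

**The objective.** Let $U$ have orthonormal columns $u_1,\dots,u_N\in\mathbb R^d$, and let $R=C_0\sqrt N$. Let $\chi(x)$ be a fixed smooth nonincreasing function of $\|x\|/R$ that equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. Put
$$F_0(x)=\tfrac12\|x\|^2-\chi(x)Q(U^\top x).$$
By the product rule, the derivatives of $F_0$ of orders $2,\dots,p+1$ are bounded by a constant. For a large enough $C_0\ge4$, its radial derivative is at least $\|x\|/2$ when $\|x\|\ge R$.

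For $\epsilon\in(0,1]$ and a small constant $c_1$, set
$$\lambda=\epsilon^{1/p},\qquad N=\lfloor c_1M\epsilon^{\gamma-1-1/p}\rfloor,\qquad\Phi(r)=r^{p+1}(1+r^2)^{(1-p)/2}.$$
We take $M_0\ge1/c_1$, so that $N\ge1$. The objective is
$$F(w)=\lambda^{p+1}F_0(w/\lambda)+\Psi(w),\qquad\Psi(w)=(1-\chi(w/\lambda))\,\Phi(\|w\|).$$

Write $r=\|w\|$. For $2\le k\le p+1$ we have $\|\nabla^k\Psi\|\le C\Phi(r)/r^k\le C$. Thus $\nabla F$ and $\nabla^pF$ are $M_0$-Lipschitz for large $M_0$. Also $\partial_r\Psi\ge2\Psi/r$, because $r\Phi'\ge2\Phi$.

The function $F$ is coercive, and its only critical point is $\lambda U\mathbf 1$. We have $-5N\lambda^{p+1}\le F_*\le F(0)\le0$. The initial gap is therefore at most $5c_1M\epsilon^\gamma$, which is below $1$ for small $\epsilon$.

**The Łojasiewicz inequality.** Write $g=\|\nabla F(w)\|$. First let $r\le\lambda R$, where $\Psi=0$.

- If $g<\epsilon/4$, the point is in the quadratic region. Then $F-F_*=\frac12\epsilon^{1+1/p}(g/\epsilon)^2\le g^\gamma$.
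- If $g\ge\epsilon/4$, then $F-F_*\le CN\epsilon^{1+1/p}\le Mg^\gamma$ for small $c_1$.

Now let $r\ge\lambda R$. The radial derivative gives $g\ge\lambda^{p-1}r/2+2\Psi/r\ge\epsilon$. Hence $F-F_*\le\lambda^{p-1}r^2+\Psi\le2rg$, and it suffices to show that $2r\le Mg^{\gamma-1}$.

- If $r\le2\lambda R$, then $r\le2C_0\lambda N\le2C_0c_1Mg^{\gamma-1}$. This suffices for small $c_1$.
- If $r>2\lambda R$ and $F-F_*\le2$, then $\Phi(r)\le2$. So $r\le C$ and $g\ge cr^p$. Since $p(\gamma-1)\le1$, we get $r\le Cg^{\gamma-1}$. This suffices for large $M_0$.

Thus $F\in\mathcal C(p,\gamma,M)$.

**The oracle.** At a query $w$, put $x=w/\lambda$ and $y=U^\top x$, and let $j=\max\{i\ge0:y_i>1/4\}$. The terms of $Q$ with index above $j+1$ vanish at $y$, together with their gradients.

Draw $B\sim\operatorname{Bernoulli}(q)$. Return $\nabla F(w)$, but if $j<N$, multiply the contribution of the term $\chi(x)\psi(y_j)\phi(y_{j+1})$ by $B/q$. This contribution has norm at most $C\epsilon$. The oracle is therefore unbiased, and its variance is at most $\sigma^2$ for $q=C^2\epsilon^2/\sigma^2$, which is below $1$ for small $\epsilon$.

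Given $j$, the answer involves only $u_1,\dots,u_{j+B}$. If $\|x\|\ge2R$, it does not involve $U$ at all.

**Progress is slow.** Draw $U$ uniformly, and treat the output as query $T+1$. Condition on the algorithm's randomness and on $B_1,\dots,B_T$, and let $k_t=\sum_{s<t}B_s$.

Consider an auxiliary run in which query $t$ is answered with all columns of index above $k_{t+1}$ replaced by zero. Its scaled query $x_t$ depends only on the columns with index at most $k_t$. For $i>k_t$, rotational invariance and Chebyshev's inequality give
$$\mathbb P\big(\|x_t\|<2R,\ |\langle u_i,x_t\rangle|>1/4\big)\le\frac{64R^2}{d-N}.$$
Choose $d$ so large that, with probability at least $3/4$, none of these at most $N(T+1)$ events occurs. In that case $j\le k_t$ at every query with $\|x_t\|<2R$. By induction on $t$, the auxiliary run then coincides with the true run.

If $Tq\le N/4$, Markov's inequality gives $k_{T+1}<N$ with probability at least $3/4$. So with probability at least $1/2$, the output has $y_N\le1/4$ or $\|x\|\ge2R$. In both cases $\|\nabla F\|\ge\epsilon/4$. By averaging, some fixed $U$ has the same property.

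Finally, $Tq\le N/4$ holds when $\epsilon^{3+1/p-\gamma}=c_2M\sigma^2/T$ for a small constant $c_2$. This value of $\epsilon$ is small for large $T$, and it gives the stated bound. ∎

## F Related Work

**Efficient Stochastic Approximation.** Iterate averaging attains the optimal covariance at nondegenerate minima (Ruppert, 1988; Polyak & Juditsky, 1992) and on normally nondegenerate manifolds of minima (Dereich & Kassing, 2019). The closest algorithm to ours is ROOT-SGD (Li et al., 2022). It uses the STORM recursion (Cutkosky & Orabona, 2019) with weights $1/t$, and attains the sharp constant for the gradient norm under strong convexity and individual smoothness. Our weights and the decomposition (9) follow that idea. The new part is the proof that the extra terms in (9) become negligible when there is no curvature to contract the iterates.

**Extrapolation.** Linear extrapolation of moving averages appears in Wang et al. (2017), Arnold et al. (2019), Cutkosky & Mehta (2020) and Liu et al. (2020). He (2024) uses $p-1$ extrapolated points per iteration and obtains worst-case complexity $\widetilde O(\epsilon^{-3-1/p})$. The exponent in Theorem 3(i) is what that rate suggests when the initial gap is replaced by $\epsilon^\gamma$. No fixed order of smoothness improves on $\epsilon^{-3}$ in the worst case (Arjevani et al., 2020). This is consistent with Theorem 1, because the hard instances change with $\epsilon$.

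**Łojasiewicz Objectives.** Tadić (2009), Qiu et al. (2024) and Weissmann et al. (2024) prove almost sure rates for SGD and momentum methods. Working on the event of bounded iterates is a convention of this literature. Fatkhullin et al. (2022) and Masiha et al. (2024) obtain the objective gap $T^{-\gamma/2}$ with variance reduction under individual smoothness. Lower bounds for gradient-dominated functions with a Lipschitz gradient are studied by Yue et al. (2023) for exact gradients and by Masiha et al. (2026), who also treat bounded-variance noise. We therefore claim no novelty for the case $p=1$ of Theorem 4. The role of that theorem here is to show that the threshold in Theorem 3(ii) is exact.
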